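\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Quantum Examples Give a Polynomial Advantage in\\ Collaborative Learning with Classification Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copies of quantum examples are known not to improve the optimal sample complexity of distribution-free PAC learning by more than a constant factor. We show that they give a polynomial improvement when the data come from several noisy sources. For $k$ players with unknown classification noise rates bounded away from $1/2$, and classes of VC-dimension $d$, collaborative learning takes $\tilde\Theta(kd/\epsilon)$ classical examples but only $\tilde\Theta((d+k)/\epsilon)$ quantum examples. The algorithm uses distributed boosting and transmits $\tilde O(d)$ examples, all classical. On the way, we show how to turn noisy quantum examples into clean ones at the optimal rate, without knowing the distribution, the target or the noise rate. Hence every efficiently PAC learnable class is also efficiently learnable from quantum examples with classification noise.
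\end{abstract}

\section{Introduction}

Quantum PAC learning was introduced by Bshouty and Jackson \cite{BJ}. In place of random labeled points, the learner receives copies of a superposition of labeled points. For particular distributions this helps a great deal. For arbitrary distributions, Arunachalam and de Wolf \cite{AdW} proved that the quantum and classical sample complexities agree up to constants, in both the realizable and the agnostic model. This leaves a basic question. Is there an established distribution-free model of learning Boolean concepts to small error in which copies of quantum examples save a polynomial factor?

We show that collaborative PAC learning \cite{BHPQ} is such a model. Here $k$ \emph{players} have different distributions and a common target. A \emph{personalized} learner must find an accurate classifier for each player, and a \emph{centralized} learner must find one classifier that is accurate for all of them. The players can always learn separately, at $k$ times the cost of learning once. Without noise, collaboration reduces this \emph{overhead} to a polylogarithmic factor when $k\le d$.

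Now suppose that the players are laboratories, each with an instrument that flips labels at its own unknown rate. A laboratory that is offered a classifier cannot easily tell the classifier's mistakes from the instrument's. We prove that with classical examples this destroys the benefit of collaboration: the overhead is of order $k$. With quantum examples we obtain two positive results. First, a player with noise rate $\eta$ can convert $O(m/(1-2\eta)^2)$ noisy examples into $m$ clean ones, up to any fixed error, in polynomial time. This also settles whether classification noise shrinks the family of classes that are efficiently learnable from quantum examples. It does not. Second, the overhead of collaborative learning becomes polylogarithmic again. For $d=k$ and fixed accuracy, confidence and noise bound, $O(k\log^2k)$ quantum examples do the work of $\Omega(k^2)$ classical ones.

Our algorithm follows the design of Blum, Heinecke and Reyzin \cite{BHR}, which alternates distributed boosting on a mixture of players with a local test that corrects for noise. Our upper bound is for centralized learning and our lower bounds are for personalized learning, so each applies to both settings. Proofs not given in the body are in the Appendix.

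\section{Previous work}

Blum et al.\ \cite{BHPQ} defined collaborative PAC learning and gave $\tilde O((d+k)/\epsilon)$ sample bounds. We use the multiplicative weights on players from \cite{CZZ,NZ}. Blum, Heinecke and Reyzin \cite{BHR} inserted distributed boosting \cite{BBFM} to reduce communication, and introduced player-dependent classification noise. They assume that the noise rates are known and, for boosting, at most $\epsilon$. Their noisy test is stated with a sample size linear in $1/\epsilon$ and independent of $d$. Classically this is too small. Hanashiro, Shetty and Jaillet \cite{HSJ} show that, even at a known rate of $1/4$, collaborative learning needs $\Omega(k\min\{1/\epsilon^2,d/\epsilon\})$ examples. For unknown Massart noise they prove a further lower bound of $\Omega(k\sqrt d/\epsilon)$, against the upper bound $\tilde O(kd/\epsilon)$. We close this gap, and we show that a test of the size envisaged in \cite{BHR} does exist for quantum examples. We do not rely on the analysis in \cite{BHR}.

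Salmon, Strelchuk and Gur \cite{SSG} obtain a distribution-free quantum advantage by giving the learner the circuit that prepares the examples and its inverse. Isogai, Yoshida and Murao \cite{IYM} show that, in single-distribution learning, the inverse is needed. Unconditional advantages are also known for predicting relations \cite{Gav} and in the large-error regime \cite{Oli}. We know of no earlier polynomial separation for Boolean concepts, small error and arbitrary distributions that uses only copies of the examples.

Efficient learners from noisy quantum examples are known for particular classes and distributions. These include DNF formulas, linear functions and quadratic functions under the uniform distribution \cite{BJ,CSS,GKZ,AHS}, and linear functions under some product distributions \cite{Caro}. The closest general tool is purity amplification \cite{LTHC,SSW}, which extracts eigenvectors of a mixed state. A clean example is generally not an eigenvector of a noisy one. For independent flips under the uniform distribution, a filter on the label qubit converts the top eigenvector into the clean example. For other distributions the distortion varies from point to point.

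Our denoiser combines the random purification channel of Tang, Wright and Zhandry \cite{TWZ} with reflections about the symmetric subspace, as used by Ji, Liu and Song \cite{JLS}. It reuses one reference state many times. Such a reference is known to last longer when the systems measured against it are unpolarized \cite{BRST}, and Ahmadi, Jennings and Rudolph \cite{AJR} correct its drift given a supply of oppositely polarized spins. We manufacture an exactly compensating supply from the unknown states themselves, and bound the error of all outputs jointly in any dimension.

\section{Background}

Let $X$ be a finite instance space, $H$ a class of functions $X\to\{0,1\}$ of VC-dimension $d\ge1$, and $h^*\in H$ the target. For a distribution $D$ on $X$, write $\err_D(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)]$. A \emph{clean quantum example} is the state
\[
\ket\psi=\sum_x\sqrt{D(x)}\,\ket{x,h^*(x)}.
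\]
Two definitions of a \emph{noisy quantum example} $\rho$ with rate $\eta<1/2$ are in use, and we treat both.
\begin{itemize}
\item With \emph{flip noise} \cite{GKZ,AGY}, $\rho$ is the mixture of the states $\sum_x\sqrt{D(x)}\ket{x,h^*(x)\oplus z_x}$, where each bit $z_x$ equals $1$ with probability $\eta$. The string $z$ is drawn afresh for each copy. Its bits are usually taken to be independent. Our upper bounds allow any fixed joint law.
\item With \emph{coherent noise} \cite{AdW}, $\rho$ is the pure state
$\sum_x\sqrt{D(x)}\ket x\big(\sqrt{1-\eta}\,\ket{h^*(x)}+\sqrt\eta\,\ket{1\oplus h^*(x)}\big)$.
\end{itemize}
In either case, measuring $\rho$ in the standard basis gives a classical example with classification noise rate $\eta$ \cite{AL}. We call $\beta=1-2\eta$ the \emph{bias}. Learners know only a lower bound $\gamma>0$ on the bias.

In the collaborative setting, player $i$ has an unknown distribution $D_i$ and an unknown bias $\beta_i\ge\gamma$. The learner requests examples one at a time, choosing the next player from its earlier observations or measurement outcomes. With probability at least $1-\delta$ it must output classical descriptions of classifiers $f_i$ with $\err_{D_i}(f_i)\le\epsilon$ for all $i$. A centralized learner has $f_1=\dots=f_k$. The sample complexity is the worst-case total number of requests. Messages are broadcast, as in \cite{BHR}. The notation $\tilde O$ hides polylogarithmic factors in $k$, $1/\epsilon$ and $1/\delta$, and $C$ denotes a sufficiently large absolute constant.

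The \emph{distance} between states is the trace distance, which for distributions is total variation. Two states with squared fidelity $F$ have distance at most $\sqrt{1-F}$, with equality for pure states. So $n$ copies of them have distance at most $\sqrt{n(1-F)}$. We write $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. We use the following two results.

\begin{theorem}[\cite{TWZ}; see {\cite[Theorem 1.1]{PSTW}}]\label{purify}
For all $n$ and $r$ there is a channel that, for every state $\rho$ on $\mathbb C^r$, maps $\rho^{\otimes n}$ to $\mathbb E_\Psi(\ket\Psi\bra\Psi)^{\otimes n}$, where $\Psi\in\mathbb C^r\otimes\mathbb C^r$ is a uniformly random purification of $\rho$. It can be implemented to error $\theta$ in diamond distance in time $\mathrm{poly}(n,\log r,\log(1/\theta))$.
\end{theorem}

\begin{theorem}[\cite{LLS}]\label{vc}
Let $\alpha,\delta\le1/2$. Let $L$ denote the error under a distribution on $X\times\{0,1\}$, and $\hat L$ the error on at least $C(d\ln(1/\alpha)+\ln(1/\delta))/\alpha$ independent draws from it. With probability at least $1-\delta$, every $h\in H$ satisfies $L(h)\le2\hat L(h)+\alpha/16$ and $\hat L(h)\le2L(h)+\alpha/16$.
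\end{theorem}

\section{Quantum learning with classification noise}

We begin with a single player, whose goal is to produce $m$ clean examples. The cost must be linear in $m$, since the collaborative algorithm will take $m$ to be about $1/\epsilon$. We first show that one reflection about an unknown vector removes the noise. We then show how to perform many such reflections at a constant cost each.

\subsection{Removing noise with a reflection}

Put
\[
\ket a=\sum_x\sqrt{D(x)}\ket x,\qquad \ket b=\sum_x(-1)^{h^*(x)}\sqrt{D(x)}\ket x,
\]
so that $\ket\psi=(\ket a\ket++\ket b\ket-)/\sqrt2$. The test in \cite{BHR} rests on the identity of Angluin and Laird \cite{AL}, which says that noise multiplies every correlation with the label by $\beta$. The next lemma is a version of that identity for vectors.

\begin{lemma}\label{structure}
Let $\Psi=\Psi_+\ket++\Psi_-\ket-$ be any purification of a noisy example, where $\ket\pm$ is the label and $\Psi_\pm\in\mathbb C^X\otimes\mathcal E$. There are a unit vector $E\in\mathcal E$ and numbers $p,\lambda$ with $\gamma^2/4\le\lambda\le1/2\le p$ such that
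\[
\Psi_+=\sqrt p\,\ket a\ket E,\qquad (I\otimes\bra E)\Psi_-=\sqrt\lambda\,\ket b.
\]
\end{lemma}

\begin{proof}
We first compute two blocks of $\rho$ with respect to the label:
\begin{equation}\label{blocks}
\bra+\rho\ket+=p\ket a\bra a,\qquad \bra-\rho\ket+=\frac\beta2\ket b\bra a.
\end{equation}
With flip noise, the state given $z$ is $(\ket a\ket++\ket{b_z}\ket-)/\sqrt2$, where $b_z(x)=(-1)^{z_x}b(x)$. Since $\mathbb E\,b_z=\beta b$, we get \eqref{blocks} with $p=1/2$. With coherent noise the state is
\[
\frac{\sqrt{1-\eta}+\sqrt\eta}{\sqrt2}\ket a\ket++\frac{\sqrt{1-\eta}-\sqrt\eta}{\sqrt2}\ket b\ket-,
\]
which gives \eqref{blocks} with $p=1/2+\sqrt{\eta(1-\eta)}\le1$.

The first block equals $\mathrm{tr}_{\mathcal E}\ket{\Psi_+}\bra{\Psi_+}$. It has rank one, so $\Psi_+=\sqrt p\ket a\ket E$ for some unit vector $E$. The second block equals $\mathrm{tr}_{\mathcal E}\ket{\Psi_-}\bra{\Psi_+}=\sqrt p\,\big((I\otimes\bra E)\Psi_-\big)\bra a$. The lemma follows with $\lambda=\beta^2/(4p)$.
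\end{proof}

Fix $\tau\in[0,1]$. Append to $\Psi$ a flag qubit $\ket0$ and, controlled on the label being $\ket+$, rotate the flag to $\sqrt{1-\tau}\ket0+\sqrt\tau\ket1$. Call the result $\Phi_\tau$. Let $Q$ be the projector onto the label and the flag both being $\ket-$, and let
\begin{equation}\label{U}
U=I-2Q\otimes\ket E\bra E.
\end{equation}
This unitary flips the flag exactly when the label is $\ket-$ and the environment is $E$. By Lemma~\ref{structure}, the component of $U\Phi_\tau$ with flag $1$ is
\begin{equation}\label{filter}
\big(\sqrt{\tau p}\,\ket a\ket++\sqrt\lambda\,\ket b\ket-\big)\ket E.
\end{equation}
Let $\psi_\tau$ be the normalization of the vector in parentheses. At $\tau^*=\lambda/p\le1$ it is exactly the clean example $\psi$.

\subsection{Sample complexity of many reflections}

We do not know $E$, but copies of it are cheap. Measuring the label of $\Psi$ in the basis $\ket\pm$ leaves a copy of $E$ with probability $p\ge1/2$. Keep $N$ such copies as a \emph{reference}, and replace $U$ by
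\[
\tilde U=I-2Q\otimes S_{N+1},
\]
where $S_{N+1}$ projects the input's environment and the reference onto their symmetric subspace. The unitary $\tilde U$ has an efficient circuit \cite{Bar,JLS}.

Each use of $\tilde U$ makes an error of order $1/\sqrt N$. Adding these errors over $q$ uses would require $N$ of order $q^2$. We show that they can accumulate in this way only through one vector. The next two lemmas hold for any projector $Q$ on any space $\mathcal A$, with $U$ given by \eqref{U}. For a unit vector $\Phi\in\mathcal A\otimes\mathcal E$, write $\Phi=\phi\otimes E+\Phi_\perp$ with $\Phi_\perp\in\mathcal A\otimes E^\perp$, and define its \emph{drift}
\[
\Delta(\Phi)=(\bra\phi Q\otimes I)\,\Phi_\perp\in\mathcal E.
\]

\begin{lemma}\label{reuse}
Suppose that $\Delta(\Phi)=0$. Apply $\tilde U$ to $q$ copies of $\Phi$ in turn, always with the same reference. The result is within distance $2\sqrt{q/N}$ of $(U\Phi)^{\otimes q}\otimes E^{\otimes N}$.
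\end{lemma}

\begin{proof}
Number the input's environment $0$ and the reference registers $1,\dots,N$. Let $\sigma_j$ swap registers $0$ and $j$, with $\sigma_0=I$. On vectors of the form $v\otimes E^{\otimes N}$, the projector $S_{N+1}$ acts as the average of the $\sigma_j$. Since $U\Phi=(I-2Q)\phi\otimes E+\Phi_\perp$, we have
\[
\tilde U(\Phi\otimes E^{\otimes N})=U\Phi\otimes E^{\otimes N}-\frac2{N+1}\sum_{j=0}^N\sigma_j\big(Q\Phi_\perp\otimes E^{\otimes N}\big).
\]
Apply $\bra{U\Phi}\otimes I$ to each term of the sum. The term $j=0$ gives $\|Q\Phi_\perp\|^2E^{\otimes N}$. In a term with $j\ge1$, register $0$ holds $E$, so only the part $(I-2Q)\phi\otimes E$ of $U\Phi$ contributes. As $(I-2Q)Q=-Q$, the result has $-\Delta(\Phi)$ in register $j$ and $E$ elsewhere. It therefore vanishes.

Hence the operator $A=(\bra{U\Phi}\otimes I)\,\tilde U\,(\ket\Phi\otimes I)$ on the reference satisfies
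\[
AE^{\otimes N}=(1-\kappa)E^{\otimes N},\qquad \kappa=\frac{2\|Q\Phi_\perp\|^2}{N+1}\le\frac2{N+1}.
\]
The $q$ inputs occupy distinct registers, so the inner product of the ideal and actual final states is $\bra{E^{\otimes N}}A^q\ket{E^{\otimes N}}=(1-\kappa)^q$. Their distance is $\sqrt{1-(1-\kappa)^{2q}}\le\sqrt{2q\kappa}\le2\sqrt{q/N}$.
\end{proof}

The drift of $\Phi_\tau$ is unknown and need not vanish. However, a crude reflection that uses only two copies of $E$ multiplies it by a known negative number. This lets us cancel it exactly.

\begin{lemma}\label{cancel}
From $\Phi$, two copies of $E$ and a coin qubit, one can prepare
\[
\Phi^*=\tfrac12\ket{\mathrm{keep}}\otimes\Phi\otimes E\otimes E+\tfrac{\sqrt3}2\ket{\mathrm{drop}}\otimes(I-2S_3)(\Phi\otimes E\otimes E).
\]
Regard the coin and the two new registers as part of $\mathcal A$, with $Q$ acting trivially on them. Then $\Delta(\Phi^*)=0$.
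\end{lemma}

\begin{proof}
To prepare $\Phi^*$, rotate the coin and apply $I-2S_3$ controlled on it. We have
\[
(I-2S_3)(\Phi\otimes E^{\otimes2})=-\phi\otimes E^{\otimes3}-\tfrac23(\sigma_1+\sigma_2)(\Phi_\perp\otimes E^{\otimes2})+\tfrac13\Phi_\perp\otimes E^{\otimes2}.
\]
The first two terms have $E$ in register $0$, and the third is orthogonal to $E$ there. The third term has $E$ in both new registers, whereas each summand of the second is orthogonal to $E$ in one of them. So only the first and third terms contribute to the drift, which equals $-\Delta(\Phi)/3$. The coin states are orthogonal, and so $\Delta(\Phi^*)=\frac14\Delta(\Phi)-\frac34\cdot\frac13\Delta(\Phi)=0$.
\end{proof}

\subsection{Sample-efficient denoising}

A \emph{$\tau$-trial} measures the coin and the flag of $U\Phi_\tau^*$. It \emph{succeeds} if they read ``keep'' and $1$, and it then returns the instance and label registers. By \eqref{filter}, it succeeds with probability $(\tau p+\lambda)/4\ge\gamma^2/16$, and the returned state is $\psi_\tau$.

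\begin{lemma}\label{trials}
For any $\tau\in[0,1]$ and $\theta\in(0,1)$, the joint output of $q$ independent $\tau$-trials can be produced to within distance $\theta$ from $O(q/\theta^2)$ copies of $\Psi$.
\end{lemma}

Algorithm~\ref{alg:denoise} uses trials twice: first to estimate $\tau^*$, and then to produce its output.

\begin{algorithm}[ht]
\caption{\texttt{DENOISE}$(m,\delta)$}\label{alg:denoise}
\KwIn{noisy quantum examples with bias at least $\gamma$}
\KwOut{$m$ quantum examples}
Apply Theorem~\ref{purify} once, to all the examples needed below\;
Estimate $p$ by measuring labels and $\lambda$ by $0$-trials, each to relative error $\xi=\delta/(12\sqrt m)$\;
Set $\tau=\min\{1,\hat\lambda/\hat p\}$, or $\tau=1$ if $\hat p=0$\;
Produce $\lceil C(m+\ln(2/\delta))/\gamma^2\rceil$ $\tau$-trials to within distance $\delta/4$\;
\KwRet{the outputs of the first $m$ successes, padded arbitrarily if there are fewer}
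\end{algorithm}

\begin{theorem}\label{denoise}
For every distribution, every target and every bias $\beta\ge\gamma$, the output of \textup{\texttt{DENOISE}}$(m,\delta)$ is within distance $\delta$ of $\psi^{\otimes m}$. The algorithm uses
\[
O\left(\frac{m\log(2/\delta)}{\gamma^2\delta^2}\right)
\]
noisy examples and runs in time $\mathrm{poly}(m,\log|X|,1/\gamma,1/\delta)$.
\end{theorem}

For fixed $\delta$ this rate is optimal.

\begin{proposition}\label{rate}
With coherent noise or independent flips, any procedure with this guarantee for $\delta=1/4$ and $|X|\ge2$ uses at least $m/(12\gamma^2)$ noisy examples.
\end{proposition}

Since Theorem~\ref{denoise} does not involve $H$, it makes every learner noise tolerant.

\begin{corollary}\label{efficient}
If $H$ is PAC learnable in polynomial time from clean classical or quantum examples, then it is PAC learnable from noisy quantum examples in quantum time polynomial in the same parameters and $1/\gamma$. For fixed confidence, the number of examples grows by a factor $O(1/\gamma^2)$.
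\end{corollary}

\begin{proof}
Take the learner with failure probability $\delta/2$, and let $m$ be its sample size. Run it on the output of \texttt{DENOISE}$(m,\delta/2)$, measured if necessary.
\end{proof}

For example, Gaussian elimination now learns parities, and polynomials of any fixed degree over $\mathbb F_2$, from noisy quantum examples under every distribution. With classical examples, this task contains the problem of learning parity with noise.

\section{Collaborative learning with quantum examples}

We return to $k$ players. In the baseline approach, each player measures its examples and minimizes the empirical error alone. This takes $O(k(d\log(1/\epsilon)+\log(k/\delta))/(\epsilon\gamma^2))$ examples in total \cite{MN}. We show that this is essentially optimal for classical examples, and far from optimal for quantum examples. Table~\ref{summary} collects the bounds.

\begin{table}[ht]
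\centering
\caption{Costs of Collaborative Learning with Unknown Noise Rates}\label{summary}
\def\arraystretch{1.6}
\begin{tabular}{l|c|c|}
\cline{2-3}
&\textbf{Sample Complexity}&\textbf{Samples Communicated}\\\cline{2-3}
Baseline&$\tilde O\big(\frac{kd}{\epsilon\gamma^2}\big)$&$0$\\\cline{2-3}
Any learner, classical examples&$\Omega\big(\frac{kd\log(1/\epsilon)}{\epsilon\gamma^2}\big)$&unrestricted\\\cline{2-3}
Algorithm~\ref{alg:main}, quantum examples&$\tilde O\big(\frac{d+k}{\epsilon\gamma^2}\big)$&$\tilde O(d)$\\\cline{2-3}
Any learner, quantum examples&$\Omega\big(\frac{d+k}{\epsilon\gamma^2}\big)$&unrestricted\\\cline{2-3}
\end{tabular}
\end{table}

\subsection{Sample complexity with classical examples}

Let $\epsilon\le1/32$ and $d\ge2$. Choose a prime $\ell$ with $1/(8\epsilon)<\ell\le1/(4\epsilon)$. On the domain $[k]\times\mathbb F_\ell^d$, let $H_{\rm hard}$ consist of the functions
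\[
h_{i,v}(j,x)=\mathbf 1[\,j=i\text{ and }\langle v,x\rangle=1\,],\qquad i\in[k],\ v\in\mathbb F_\ell^d.
\]
Taking $v=0$ gives the zero function. Any one player may hold a hidden hyperplane, and a slightly lower noise rate conceals its effect on that player's label frequencies.

\begin{theorem}\label{classical}
The class $H_{\rm hard}$ has VC-dimension $d$. For $\gamma\le1/2$ and $\delta\le1/4$, every personalized learner for it from classical examples has sample complexity at least
\[
\frac{k(d-1)\ln(1/(8\epsilon))}{960\,\epsilon\gamma^2}.
\]
This holds even if the distributions $D_i$ are known.
\end{theorem}

At $\gamma=1/2$, these instances have Massart noise at most $1/4$, and excess noisy error at most $\epsilon/2$ implies clean error at most $\epsilon$. So Theorem~\ref{classical} raises the $\Omega(k\sqrt d/\epsilon)$ bound of \cite{HSJ} to $\Omega(kd\log(1/\epsilon)/\epsilon)$.

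\subsection{Quantum collaborative learning using boosting}

It is tempting to denoise every player's sample and run a noiseless algorithm. A union bound would then require distance about $1/k$ for each player, and Theorem~\ref{denoise} would cost more than the baseline. The design of \cite{BHR} avoids this. The test is local and can be repeated, so it needs only constant accuracy from the denoiser. The weak learner in distributed boosting tolerates a small fraction of bad examples, so it needs only accuracy of order $1/\log(1/\epsilon)$. Each denoised batch contributes one example to the weak learner, and so a failed batch spoils only that example. Because boosting sees denoised labels, the restriction $\eta\le\epsilon$ also disappears.

Algorithm~\ref{alg:main} uses the parameters
\[
R=\max\{1,\lceil13\log_2k\rceil\},\qquad M=\lceil\log_2(24/\epsilon)\rceil,\qquad T=2M-1,\qquad \alpha=\frac1{8T},
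\]
and $s=\lceil C(d\ln(1/\alpha)+\ln(2RT/\delta))/\alpha\rceil$. All ties are broken by a fixed rule, so every player computes the same classifiers from the broadcast.

\begin{algorithm}[ht]
\caption{Quantum Collaborative Learning using Boosting}\label{alg:main}
\SetKwProg{myproc}{Procedure}{}{}
\KwIn{$H$, $k$ players with noisy quantum examples, $\epsilon$, $\delta$, $\gamma$}
\KwOut{a classifier $f$}
Set $u_i=1$ for every player $i$\;
\For{$r=1,\dots,R$}{
Set $\pi_i=u_i/\sum_ju_j$\;
\For{$t=1,\dots,T$}{
Let $w_t(x,y)=2^{\min\{M,\ |\{j<t\,:\,h_j(x)\ne y\}|\}}$\;
Repeat $s$ times: announce a player $i\sim\pi$, who broadcasts \texttt{DRAW}$(w_t)$\;
Let $h_t\in H$ minimize the error on these $s$ examples\;
}
Let $g_r$ be the majority vote of $h_1,\dots,h_T$\;
Each player $i$ broadcasts \texttt{Q-TEST}$(g_r)$, and $u_i$ is doubled if the result is ``fail''\;
}
\KwRet{the majority vote $f$ of $g_1,\dots,g_R$}

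\myproc{\textup{\texttt{DRAW}}$(w)$}{
Measure the output of \texttt{DENOISE}$(\lceil2^M\ln(32/\alpha)\rceil,\alpha/32)$\;
Accept each example $(x,y)$ independently with probability $w(x,y)/2^M$\;
\KwRet{the first accepted example, or the last example if none is accepted}
}
\myproc{\textup{\texttt{Q-TEST}}$(g)$}{
Repeat $\lceil C\ln(2kR/\delta)\rceil$ times: measure the output of \texttt{DENOISE}$(\lceil C/\epsilon\rceil,1/10)$\;
\KwRet{``pass'' if $g$ has error at most $3\epsilon/16$ on most batches, and ``fail'' otherwise}
}
\end{algorithm}

The first lemma provides the test. Its cost is linear in $1/\epsilon$ and independent of $d$, although the noise rate is unknown.

\begin{lemma}\label{test}
\textup{\texttt{Q-TEST}} uses $O(\log(2kR/\delta)/(\epsilon\gamma^2))$ examples. With probability at least $1-\delta/(2kR)$, player $i$ passes $g$ if $\err_{D_i}(g)\le\epsilon/8$ and fails $g$ if $\err_{D_i}(g)>\epsilon/4$.
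\end{lemma}

The second shows that boosting serves most of the players.

\begin{lemma}\label{boost}
In each round $r$, with probability at least $1-\delta/(2R)$, the players with $\err_{D_i}(g_r)>\epsilon/8$ have total probability at most $1/8$ under $\pi$.
\end{lemma}

Together they give the main result.

\begin{theorem}\label{main}
For every class of VC-dimension $d$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a classifier $f$ with $\err_{D_i}(f)\le\epsilon$ for all $i$. Its sample complexity is
\[
\tilde O\left(\frac{d+k}{\epsilon\gamma^2}\right).
\]
It communicates $\tilde O(d)$ classical examples and $\tilde O(d+k)$ further bits, whatever the value of $\gamma$.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Lemmas~\ref{test} and~\ref{boost} hold in every round. The total weight $\sum_iu_i$ then grows by a factor of at most $9/8$ per round. If player $i$ reports ``fail'' $n_i$ times, then $2^{n_i}\le k(9/8)^R$, so $n_i\le\log_2k+0.17R\le R/4$.

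Wherever $f$ errs, at least $R/2$ of the $g_r$ err. At least $R/4$ of these passed player $i$'s test. Each classifier that passed has error at most $\epsilon/4$ on $D_i$. By Markov's inequality, $\err_{D_i}(f)\le(R\epsilon/4)/(R/4)=\epsilon$.

There are $RTs=O(RT^2(d\log T+\log(RT/\delta)))=\tilde O(d)$ calls to \texttt{DRAW}. By Theorem~\ref{denoise}, each uses $O(T^2\log^2T/(\epsilon\gamma^2))$ examples. Each transmits one example and one player's name. There are $kR$ calls to \texttt{Q-TEST}, and each transmits one bit. Adding these costs gives the stated bounds.
\end{proof}

The sample complexity is optimal up to logarithmic factors, even for learners that process all players' states jointly.

\begin{theorem}\label{quantumlower}
Let $\gamma\le1/2$ and $\delta\le1/4$. With coherent noise or independent flips, every personalized learner for $H_{\rm hard}$ needs $\Omega((d+k)/(\epsilon\gamma^2))$ quantum examples. For every class of VC-dimension $d\ge2$ and every $\epsilon\le1/32$, it needs $\Omega(d/(\epsilon\gamma^2))$.
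\end{theorem}

The second bound and the baseline show that, for $d\ge2$, quantum examples never save more than a factor $\tilde O(k)$ in personalized learning. Theorems~\ref{classical} and~\ref{main} attain this factor, up to logarithms, whenever $d\ge k$. A polynomial advantage remains when all noise rates are known to be $1/4$. For $d=k=1/\epsilon$, the classical bound of \cite{HSJ} is $\Omega(\epsilon^{-3})$, whereas Theorem~\ref{main} gives $\tilde O(\epsilon^{-2})$.

\begin{thebibliography}{99}\small
\bibitem{AJR} M. Ahmadi, D. Jennings and T. Rudolph. Dynamics of a quantum reference frame undergoing selective measurements and coherent interactions. arXiv:1005.0798, 2010.
\bibitem{AL} D. Angluin and P. Laird. Learning from noisy examples. \emph{Machine Learning}, 1988.
\bibitem{AGY} S. Arunachalam, A. B. Grilo and H. Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.
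\bibitem{AHS} S. Arunachalam, V. Havl\'i\v cek and L. Schatzki. On the role of entanglement and statistics in learning. \emph{NeurIPS}, 2023.
\bibitem{AdW} S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{JMLR}, 2018.
\bibitem{BBFM} M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. \emph{COLT}, 2012.
\bibitem{Bar} A. Barenco, A. Berthiaume, D. Deutsch, A. Ekert, R. Jozsa and C. Macchiavello. Stabilization of quantum computations by symmetrization. \emph{SIAM J. Comput.}, 1997.
\bibitem{BRST} S. D. Bartlett, T. Rudolph, R. W. Spekkens and P. S. Turner. Degradation of a quantum reference frame. arXiv:quant-ph/0602069, 2006.
\bibitem{BHPQ} A. Blum, N. Haghtalab, A. D. Procaccia and M. Qiao. Collaborative PAC learning. \emph{NeurIPS}, 2017.
\bibitem{BHR} A. Blum, S. Heinecke and L. Reyzin. Communication-aware collaborative learning. \emph{AAAI}, 2021.
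\bibitem{BJ} N. H. Bshouty and J. C. Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.}, 1999.
\bibitem{Caro} M. C. Caro. Quantum learning Boolean linear functions w.r.t.\ product distributions. \emph{Quantum Inf. Process.}, 2020.
\bibitem{CZZ} J. Chen, Q. Zhang and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. \emph{NeurIPS}, 2018.
\bibitem{CSS} A. W. Cross, G. Smith and J. A. Smolin. Quantum learning robust against noise. \emph{Phys. Rev. A}, 2015.
\bibitem{Gav} D. Gavinsky. Quantum predictive learning and communication complexity with single input. \emph{Quantum Inf. Comput.}, 2012.
\bibitem{GKZ} A. B. Grilo, I. Kerenidis and T. Zijlstra. Learning-with-errors problem is easy with quantum samples. \emph{Phys. Rev. A}, 2019.
\bibitem{HSJ} R. Hanashiro, A. Shetty and P. Jaillet. Is multi-distribution learning as easy as PAC learning: sharp rates with bounded label noise. arXiv:2602.21039, 2026.
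\bibitem{IYM} N. Isogai, S. Yoshida and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403, 2026.
\bibitem{JLS} Z. Ji, Y.-K. Liu and F. Song. Pseudorandom quantum states. \emph{CRYPTO}, 2018.
\bibitem{LLS} Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. \emph{JCSS}, 2001.
\bibitem{LTHC} Z. Li, E. Theil, A. W. Harrow and I. Chuang. Quantum purity amplification for arbitrary eigenstates and multiple outputs. arXiv:2605.21570, 2026.
\bibitem{MN} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 2006.
\bibitem{NZ} H. L. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. \emph{NeurIPS}, 2018.
\bibitem{Oli} I. C. Oliveira. Unconditional quantum PAC learning advantage in the large error regime. arXiv:2610.23268, 2026.
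\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang and J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806, 2025.
\bibitem{SSG} W. Salmon, S. Strelchuk and T. Gur. Provable advantage in quantum PAC learning. \emph{COLT}, 2024.
\bibitem{SSW} T. Scharnhorst, J. Spilecki and J. Wright. Nonasymptotic bounds for quantum purity amplification. arXiv:2605.27262, 2026.
\bibitem{TWZ} E. Tang, J. Wright and M. Zhandry. Conjugate queries can help. Preprint, 2025.
\end{thebibliography}

\appendix

\section*{Appendix A: Quantum Learning with Classification Noise}

\subsubsection*{Proof of Lemma~\ref{trials}}
\begin{proof}
Let $N=\lceil16q/\theta^2\rceil$ and $K=N+2q$. Measure the labels of $4K$ copies of $\Psi$ in the basis $\ket\pm$. By Lemma~\ref{structure} and a Chernoff bound, this yields $K$ copies of $E$ except with probability $e^{-K/4}\le\theta/2$. Use $2q$ of them, and $q$ fresh copies of $\Psi$, to prepare $q$ copies of $\Phi_\tau^*$. Use the other $N$ as the reference. By Lemmas~\ref{reuse} and~\ref{cancel}, applying $\tilde U$ to each copy gives a state within distance $\theta/2$ of $(U\Phi_\tau^*)^{\otimes q}$. Measuring the coins and flags does not increase the distance.
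\end{proof}

\subsubsection*{Proof of Theorem~\ref{denoise}}
\begin{proof}
First assume that all circuits are exact. By Theorem~\ref{purify} and convexity of the distance, it suffices to analyze the algorithm on copies of one arbitrary purification $\Psi$.

A $0$-trial succeeds with probability $\lambda/4\ge\gamma^2/16$. By Chebyshev's inequality, the success frequency in $\lceil160/(\gamma^2\xi^2)\rceil$ trials estimates $\lambda/4$ to relative error $\xi$, except with probability $1/10$. Producing these trials by Lemma~\ref{trials} with $\theta=1/10$ raises the failure probability to at most $1/5$. The median of $O(\log(2/\delta))$ independent repetitions fails with probability at most $\delta/16$. The same method estimates $p\ge1/2$ from label measurements. The two estimates use $O(m\log(2/\delta)/(\gamma^2\delta^2))$ copies.

Suppose that both estimates are accurate. Truncation at $1$ can only move $\tau$ toward $\tau^*$, so $\zeta=\tau/\tau^*$ satisfies $|\zeta-1|\le3\xi$. We have $\psi_\tau=(\sqrt\zeta\ket a\ket++\ket b\ket-)/\sqrt{1+\zeta}$, and hence
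\[
1-|\langle\psi|\psi_\tau\rangle|^2=\frac{(1-\sqrt\zeta)^2}{2(1+\zeta)}\le9\xi^2.
\]
Thus $\psi_\tau^{\otimes m}$ is within distance $3\xi\sqrt m=\delta/4$ of $\psi^{\otimes m}$.

The last step uses fresh copies. By a Chernoff bound, its ideal trials have at least $m$ successes except with probability $\delta/8$, and the first $m$ successes return $\psi_\tau^{\otimes m}$. Lemma~\ref{trials} produces these trials to within distance $\delta/4$ from $O((m+\log(2/\delta))/(\gamma^2\delta^2))$ copies.

The errors so far sum to $\delta/8+\delta/4+\delta/8+\delta/4=3\delta/4$. The algorithm consists of the purification channel, controlled reflections about symmetric subspaces, elementary gates and measurements. These can be implemented with total error $\delta/4$ in the stated time.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{rate}}
We need a lemma, which is used again in Appendix B.

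\begin{lemma}\label{fidelity}
Suppose that two targets agree on the support of $D$ except at one point, of mass $\mu$. With coherent noise or independent flips of bias $\beta$, the distance between $n$ noisy examples for the two targets is at most $\sqrt{2n\mu\beta^2}$.
\end{lemma}

\begin{proof}
It suffices to show that single examples have squared fidelity at least $1-2\mu\beta^2$. With coherent noise, their inner product is $1-\mu+\mu\sqrt{1-\beta^2}\ge1-\mu\beta^2$, which is enough.

With independent flips, joint concavity of the root fidelity lets us condition on the flips at all other points. The two states $\rho,\rho'$ are then mixtures of the same two unit vectors, with weights $(1-\eta,\eta)$ and $(\eta,1-\eta)$. These vectors have squared inner product $c=(1-\mu)^2$. In their two-dimensional span, the squared fidelity is
\begin{align*}
\mathrm{tr}(\rho\rho')+2\sqrt{\det\rho\det\rho'}&=2\eta(1-\eta)+(\eta^2+(1-\eta)^2)c+2\eta(1-\eta)(1-c)\\
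&=1-\beta^2(1-c)\ge1-2\mu\beta^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the proposition]
Take $\mu=1/m$ and $\beta=\gamma$. The two desired outputs have inner product $(1-1/m)^m\le1/e$, so their distance exceeds $0.92$. The actual outputs, and therefore the inputs, must have distance at least $0.42$. Lemma~\ref{fidelity} gives $2n\gamma^2/m\ge0.42^2$, so $n\ge m/(12\gamma^2)$.
\end{proof}

\section*{Appendix B: Collaborative Learning with Quantum Examples}

\subsubsection*{Proof of Theorem~\ref{classical}}
As in \cite{HSJ}, we hide a change at one player. The following lemma holds for both classical and quantum examples.

\begin{lemma}\label{hide}
Fix a \emph{null instance} whose target is the zero function. Suppose that for each $i$ there is a random alternative instance, with the same distributions $D_j$, such that:
\begin{enumerate}
\item the examples of all players other than $i$ are as in the null instance;
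\item the target equals $1$ on a set of $D_i$-mass greater than $2\epsilon$;
\item $n$ examples of player $i$, averaged over the alternative, are within distance $1/4$ of $n$ null examples.
\end{enumerate}
Then every personalized learner with $\delta\le1/4$ has sample complexity at least $k(n+1)/4$.
\end{lemma}

\begin{proof}
Let $B_i$ be the event that the learner requests at most $n$ examples from player $i$ and outputs $f_i$ with $\Pr_{D_i}[f_i=1]\le\epsilon$. Under an alternative, $B_i$ is a failure, so its probability is at most $1/4$. One can decide $B_i$ from $n$ examples of player $i$, by simulating the other players and stopping at request $n+1$. So $B_i$ has probability at most $1/2$ under the null instance. There the learner succeeds with probability at least $3/4$. Hence it requests more than $n$ examples from player $i$ with probability at least $1/4$. Summing the expected numbers of requests over $i$ proves the lemma.
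\end{proof}

\begin{proof}[Proof of the theorem]
The standard basis vectors $e_1,\dots,e_d$ in one block are shattered. Conversely, a shattered set admits the all-ones labeling, so it lies in one block. Suppose that its points satisfy $\sum_jc_jx_j=0$ with $c_1\ne0$. The all-ones labeling gives $\sum_jc_j=0$. Then $\langle v,x_j\rangle=1$ for all $j>1$ forces $\langle v,x_1\rangle=1$, which contradicts shattering. So the points are linearly independent, and the VC-dimension is $d$.

Let $D_j$ be uniform on block $j$. Put $\mu=1/\ell$, so that $4\epsilon\le\mu\le\min\{8\epsilon,1/5\}$. In the null instance, every bias is $\gamma$. Let $V$ contain one nonzero vector from each line through the origin of $\mathbb F_\ell^d$, so $|V|\ge\ell^{d-1}$. In the alternative for $i$, the target is $h_{i,v}$ with $v$ uniform in $V$, and player $i$ has bias
\[
\beta=\frac\gamma{1-2\mu}\in[\gamma,5\gamma/3].
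\]
The other players keep bias $\gamma$. Conditions 1 and 2 of Lemma~\ref{hide} hold.

Write the observed label as a sign $y$, with $y=1$ for label $0$. Given $x$, its mean is $\gamma$ under the null instance. Under the alternative it is $\beta(1-2h_{i,v}(x))=\gamma-2\beta(h_{i,v}(x)-\mu)$. The likelihood ratio of one example is therefore
\[
\Lambda_v(x,y)=1-\frac{2\beta y\,(h_{i,v}(x)-\mu)}{1+\gamma y}.
\]
Under the null instance, $x$ and $y$ are independent and $\mathbb E(1+\gamma y)^{-2}=1/(1-\gamma^2)$. The variables $h_{i,v}(x)$, $v\in V$, are pairwise independent with mean $\mu$. Hence $\mathbb E[\Lambda_v\Lambda_{v'}]=1$ for $v\ne v'$, and
\[
\mathbb E[\Lambda_v^2]=1+\frac{4\beta^2\mu(1-\mu)}{1-\gamma^2}\le1+120\epsilon\gamma^2.
\]
Take $n=\lfloor\ln|V|/(240\epsilon\gamma^2)\rfloor$. The $\chi^2$-divergence of the averaged alternative from the null, on $n$ examples, is
\[
\frac1{|V|^2}\sum_{v,v'}\big(\mathbb E[\Lambda_v\Lambda_{v'}]\big)^n-1\le\frac{(1+120\epsilon\gamma^2)^n-1}{|V|}\le\frac{\sqrt{|V|}-1}{|V|}\le\frac14.
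\]
Total variation is at most half the square root of this divergence, so condition 3 holds. Lemma~\ref{hide} and $\ln|V|\ge(d-1)\ln(1/(8\epsilon))$ give the theorem.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{test}}
\begin{proof}
Suppose that $\err_{D_i}(g)$ is at most $\epsilon/8$ or greater than $\epsilon/4$. By multiplicative Chernoff bounds, its error on $\lceil C/\epsilon\rceil$ clean examples is on the wrong side of $3\epsilon/16$ with probability at most $1/10$. On a denoised batch this probability is at most $1/5$. The batches are independent, so Hoeffding's inequality bounds the failure probability of the majority by $\delta/(2kR)$. By Theorem~\ref{denoise}, each batch costs $O(1/(\epsilon\gamma^2))$ examples.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{boost}}
\begin{proof}
Let $W_{i,t}=\mathbb E_{x\sim D_i}w_t(x,h^*(x))$, let $D_{i,t}(x)=D_i(x)w_t(x,h^*(x))/W_{i,t}$, and let $\epsilon_{i,t}=\err_{D_{i,t}}(h_t)$.

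Fix $t$ and condition on the past. On a clean batch, \texttt{DRAW} accepts each example with probability at least $2^{-M}$. So it accepts some example except with probability $\alpha/32$, and the first one accepted is a correctly labeled draw from $D_{i,t}$. Denoising adds distance at most $\alpha/32$. Every call uses fresh examples. Hence the $s$ broadcast examples are independent draws from one distribution, which is within distance $\alpha/16$ of the correctly labeled mixture $\sum_i\pi_iD_{i,t}$.

Apply Theorem~\ref{vc} to this distribution with failure probability $\delta/(2RT)$. We have $L(h^*)\le\alpha/16$, so $\hat L(h_t)\le\hat L(h^*)\le3\alpha/16$ and $L(h_t)\le7\alpha/16$. It follows that $\sum_i\pi_i\epsilon_{i,t}\le\alpha$. With probability at least $1-\delta/(2R)$ this holds for all $t$, and then
\[
\sum_i\pi_i\sum_{t=1}^T\epsilon_{i,t}\le T\alpha=\frac18.
\]
By Markov's inequality, the players with $\sum_t\epsilon_{i,t}>1$ have probability at most $1/8$ under $\pi$.

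Consider any other player $i$. A weight changes only where $h_t$ errs, and there it at most doubles. So $W_{i,t+1}\le(1+\epsilon_{i,t})W_{i,t}$. As $W_{i,1}=1$, we get $W_{i,T+1}\le e$. Wherever $g_r$ errs, at least $M$ of the $2M-1$ voters err, and the final weight is $2^M$. Therefore $\err_{D_i}(g_r)\le e\,2^{-M}\le\epsilon/8$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{quantumlower}}
\begin{proof}
Let every bias be $\gamma$. For the term in $k$, let $D_i$ put mass $3\epsilon$ on $(i,e_1)$ and the rest on $(i,0)$. Take the zero function as the null target and $h_{i,e_1}$ as the alternative for $i$. By Lemma~\ref{fidelity}, the conditions of Lemma~\ref{hide} hold with $n=\lfloor1/(96\epsilon\gamma^2)\rfloor$. So at least $k/(384\epsilon\gamma^2)$ examples are needed.

For the term in $d$, let $x_0,\dots,x_{d-1}$ be shattered by the class. Give every player the distribution with mass $\mu=8\epsilon/(d-1)$ on each of $x_1,\dots,x_{d-1}$ and the rest on $x_0$. Label $x_0$ by $0$ and the other points uniformly at random. All requests now return the same state. Suppose that the learner makes at most $1/(32\mu\gamma^2)$ requests. By Lemma~\ref{fidelity}, changing one label moves its input by distance at most $1/4$. So $f_1$ mislabels each $x_j$, $j\ge1$, with probability at least $3/8$.

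Let $Z\in[0,8\epsilon]$ be the mass of the mislabeled points among $x_1,\dots,x_{d-1}$. Then $\mathbb EZ\ge3\epsilon$. A successful learner has $\Pr[Z>\epsilon]\le1/4$, which gives $\mathbb EZ\le\frac34\epsilon+2\epsilon<3\epsilon$, a contradiction. Hence more than $(d-1)/(256\epsilon\gamma^2)$ examples are needed.
\end{proof}

\end{document}
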